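# A Short Proof of the Composite Spectral Bound for Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a dynamic network is well connected in each of several short periods, how well connected must it be over their union? The composite bound of DiTursi, Ghosh and Bogdanov answers this question for the second eigenvalue of the normalized Laplacian, and it is the basis of their method for pruning time intervals. We prove the bound at full strength in a few lines, by testing all subintervals on the same two-dimensional space. The proof uses only the spectral theorem and the easy half of the min–max principle. It also covers disconnected graphs and nodes that are inactive during a subinterval. A four-node example shows that one step of the original derivation is false, so the short proof is also a repair.

## I. Introduction

*Why should the eigenvalues of short time intervals control the eigenvalue of a long one?* A timeline of length $T$ has quadratically many intervals, and any of them may host a community of low conductance. A large second eigenvalue rules an interval out, but computing one for every interval is expensive. The main theorem of DiTursi, Ghosh and Bogdanov [1, Thm. 5] avoids this cost by composing a bound from the eigenvalues of subintervals.

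The obstacle to proving it is normalization. Laplacians add over time, but each subinterval has its own node volumes, and hence its own orthogonality constraint in the Rayleigh quotient. A vector that is admissible for the whole interval need not be admissible for any of its parts.

We avoid these constraints by using a test *plane* in place of a test vector, since every plane is admissible for every graph. Our contributions are:

- A proof of the composite bound that applies the min–max principle to one fixed plane and sums the results.
- A derivation from it of the pruning guarantee for single intervals and for groups of intervals.
- An example that refutes an intermediate inequality in [1], while the theorem itself stands as stated.

## II. Related work

**The original argument** [1] consists of a Lagrange-multiplier lemma on changing the orthogonality constraint, followed by a six-step calculation. We know of no other proof of the theorem in the literature. We use neither part, and we examine the faulty step in Sec. V.

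**Sums of graphs** were treated by Fiedler [2], who showed that the second eigenvalue of the unnormalized Laplacian is superadditive. Our last step, which splits the energy of one eigenvector among the summands, is his. In that setting all summands share one constraint, so the obstacle above does not arise.

**Comparison of Markov chains** [3, 4] is the closest earlier technique, and a correct proof can be assembled from it. One rewrites each eigenvalue as the best constant in a Poincaré inequality, expresses variance as a minimum over centering constants, compares the variances for different volume vectors, and adds. A recent use of this recentering for normalized Laplacians is [5, Lemma 2.5]. Our proof introduces no means, variances or Poincaré constants.

**Matrix congruence** gives another route. One normalizes each subinterval's Laplacian by the total volumes, bounds the second eigenvalues of these auxiliary matrices by Ostrowski's theorem [6], and then runs Fiedler's argument on them. We need neither the auxiliary matrices nor Ostrowski's theorem.

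Testing one quadratic form on the low eigenvectors of another is the standard device behind such comparison theorems [7, Ch. 4], and we claim no novelty for it. Our observation is that one such test performs the comparison and the summation together. The saving over [1] is substantial. The saving over the two classical routes is more modest, and consists of removing their intermediate stage.

## III. Problem definition

Let $V$ be a finite set of at least two nodes, with symmetric weights $w(u,v,s)\ge 0$ at integer times $s$. The aggregate graph of an interval $[t,t']$ has adjacency matrix $A_{uv}=\sum_{s=t}^{t'}w(u,v,s)$ and node volumes $vol(u,t,t')=\sum_v A_{uv}$. Let $D$ be the diagonal matrix of volumes. The Laplacian is $\mathcal L=D-A$, and the normalized Laplacian is $\mathcal N=D^{-1/2}\mathcal LD^{-1/2}$. Eigenvalues are listed in increasing order, with multiplicity. Since

$$g^T\mathcal Lg=\tfrac12\sum_{u,v}A_{uv}(g_u-g_v)^2,$$

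the matrix $\mathcal L$ is positive semidefinite and annihilates the all-ones vector $\mathbf 1$.

Fix a partition of $[t,t']$ into subintervals $[t_i,t_i']$, $1\le i\le k$. Matrices of the $i$-th subinterval carry the index $i$, and those of $[t,t']$ carry a hat. We assume $vol(u,t,t')>0$ for all $u$, as is needed to define

$$m_i=\min_{u\in V}\frac{vol(u,t_i,t_i')}{vol(u,t,t')}.$$

If some node is inactive throughout the $i$-th subinterval, then $m_i=0$. In that case $m_i\lambda_2(\mathcal N_i)=0$, whichever convention defines $\mathcal N_i$.

**Problem 1. [Composition]** Bound $\lambda_2(\hat{\mathcal N})$ from below using only the numbers $m_i$ and $\lambda_2(\mathcal N_i)$.

The application is to the temporal conductance [1] of a set $\emptyset\ne C\subsetneq V$:

$$\phi(C,t,t')=\eta(t,t')\,\frac{\sum_{u\in C,\,v\notin C}\hat A_{uv}}{\min\{vol(C,t,t'),\,vol(V\setminus C,t,t')\}}.$$

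Here the volume of a set is the sum of its node volumes, and the factor $\eta(t,t')>0$ is nonincreasing in $t'$.

## IV. Methods

We first recall the one tool that we need, and then state the bound and its consequence for pruning.

### A. Preliminaries

**Min–max on a plane.** Let $M$ be a real symmetric matrix. Every two-dimensional subspace contains a nonzero $x$ orthogonal to the first vector of an ordered orthonormal eigenbasis of $M$. Expanding $x$ in that basis gives $x^TMx\ge\lambda_2(M)\,x^Tx$. This is the easy half of the Courant–Fischer theorem [7].

Take $M=\mathcal N$ and $x=D^{1/2}g$. For every graph with positive volumes and every two-dimensional subspace $P\subseteq\mathbb R^V$, we obtain

$$\lambda_2(\mathcal N)\le\max_{0\ne g\in P}\frac{g^T\mathcal Lg}{g^TDg}.\tag{1}$$

### B. One plane for all subintervals

**Theorem 1. [Composite bound]** *For every partition of $[t,t']$ into subintervals,*

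$$\lambda_2(\hat{\mathcal N})\ \ge\ \sum_{i=1}^k\min_{u\in V}\frac{vol(u,t_i,t_i')}{vol(u,t,t')}\,\lambda_2(\mathcal N_i).$$

*Proof.* See the Appendix.

The plane used in the proof is spanned by $\mathbf 1$ and the rescaled second eigenvector $f$ of the whole interval. No Laplacian sees the constant direction. Hence, among the vectors of this plane with $g^T\hat Dg=1$, the same vector $f$ maximizes all $k$ energies $g^T\mathcal L_ig$, and the $k$ maxima add up to exactly $\lambda_2(\hat{\mathcal N})$.

### C. Pruning intervals and groups

One partition of $[t,t']$ also certifies intervals that extend it to the right. This is the guarantee behind group pruning in [1]. The case $t''=t'$ covers a single interval.

**Corollary 2. [Pruning]** *If $t'\le t^*\le t''$ and $\emptyset\ne C\subsetneq V$, then*

$$\phi(C,t,t^*)\ \ge\ \frac{\eta(t,t'')}{2}\sum_{i=1}^k\min_{u\in V}\frac{vol(u,t_i,t_i')}{vol(u,t,t'')}\,\lambda_2(\mathcal N_i).$$

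*Proof.* See the Appendix.

The factor $1/2$ appears in [1, Lemma 1], but not in the composite pruning scores defined after it. It is necessary, because a single edge has $\lambda_2=2$ and $\phi=\eta$.

## V. Evaluation on examples

**Tightness.** Suppose that all subinterval graphs are positive multiples of one graph. Then $\mathcal N_i=\hat{\mathcal N}$ and $\sum_i m_i=1$, so Theorem 1 holds with equality.

**The step that fails in the original derivation.** Lemma 2 of [1] compares the minima of a positive semidefinite form over two hyperplanes. The vectors are not normalized, so both minima are zero and the lemma gives no information about eigenvalues. It is invoked in line (3) of the proof of [1, Thm. 5] to conclude that

$$\lambda_2(\hat{\mathcal N})\ \ge\ \min_{0\ne f\perp\hat D\mathbf 1}\ \sum_i\frac{f^TD_if}{f^T\hat Df}\,\lambda_2(\mathcal N_i).\tag{2}$$

This inequality is false. Take four nodes, two timestamps and a parameter $q>2$:

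| Snapshot | Edge of weight $q$ | Edges of weight $1$ | Volumes |
|---|---|---|---|
| first | $\{1,2\}$ | $\{1,3\},\{1,4\}$ | $(q+2,\,q,\,1,\,1)$ |
| second | $\{3,4\}$ | $\{3,1\},\{3,2\}$ | $(1,\,1,\,q+2,\,q)$ |

Each snapshot is a star, so its adjacency matrix has rank two and $1$ is a double eigenvalue of $\mathcal N_i$. As $\mathcal N_i$ is singular with trace $4$, its spectrum is $0,1,1,2$. Since $D_1+D_2=\hat D$, the right side of (2) equals $1$.

On the other hand, $h=(1,1,-1,-1)^T$ is orthogonal to $\hat D\mathbf 1$, so

$$\lambda_2(\hat{\mathcal N})\le\frac{h^T\hat{\mathcal L}h}{h^T\hat Dh}=\frac{16}{4q+8}=\frac4{q+2}<1.$$

In this example $m_1=m_2=1/(q+3)$. Theorem 1 therefore gives $\lambda_2(\hat{\mathcal N})\ge 2/(q+3)$, which has the correct order in $q$.

## VI. Conclusions

We proved the composite bound of [1] by testing every subinterval on one plane, with no added hypothesis and no loss in the constants. The argument never uses the order of the timestamps, so it applies to any decomposition of a weighted graph into a sum of graphs with nonnegative weights.

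## Appendix: Proofs

**Proof of Theorem 1: Composite bound.**

By the spectral theorem, $\hat{\mathcal N}$ has a unit eigenvector $\hat D^{1/2}f$ for $\lambda_2(\hat{\mathcal N})$ that is orthogonal to its null vector $\hat D^{1/2}\mathbf 1$. Let $P$ be the plane spanned by $f$ and $\mathbf 1$. Scale any nonzero $g=af+b\mathbf 1$ in $P$ so that

$$1=g^T\hat Dg=a^2+b^2\,\mathbf 1^T\hat D\mathbf 1 .$$

Then $a^2\le1$. Using $\mathcal L_i\mathbf 1=0$ and the definition of $m_i$, we have

$$g^T\mathcal L_ig=a^2f^T\mathcal L_if\le f^T\mathcal L_if
\qquad\text{and}\qquad
g^TD_ig\ge m_i\,g^T\hat Dg=m_i .$$

If $m_i>0$, then (1) gives $m_i\lambda_2(\mathcal N_i)\le f^T\mathcal L_if$. If $m_i=0$, the same inequality is trivial. Summing over $i$ and using $\sum_i\mathcal L_i=\hat{\mathcal L}$,

$$\sum_i m_i\lambda_2(\mathcal N_i)\le f^T\hat{\mathcal L}f=\lambda_2(\hat{\mathcal N}).\qquad\blacksquare$$

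**Proof of Corollary 2: Pruning.**

Let $\mathcal N^*$ be the normalized Laplacian of $[t,t^*]$. The easy direction of Cheeger's inequality [8] states that the weight of any cut, divided by the smaller of the volumes of its two sides, is at least $\lambda_2/2$. Hence

$$\phi(C,t,t^*)\ge\tfrac12\,\eta(t,t^*)\,\lambda_2(\mathcal N^*)\ge\tfrac12\,\eta(t,t'')\,\lambda_2(\mathcal N^*).$$

If $t^*>t'$, append $[t'+1,t^*]$ to the partition. Apply Theorem 1 to $[t,t^*]$ and discard the nonnegative term of the appended subinterval, if there is one. Finally, replace each denominator $vol(u,t,t^*)$ by $vol(u,t,t'')$, which is at least as large. $\blacksquare$
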